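# The Price of Unknown Signs in Network Maximal Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Maximal Correlation (NMC) assigns one nonlinear transformation to each variable so as to maximize the total correlation over a graph. When the signs of the associations are unknown, one maximizes absolute correlations instead. We determine, up to universal constants, how well this can be done in polynomial time in terms of each of three parameters. Consider a data table with alphabet size $D$, a graph of degeneracy $\Delta$, and optimal average absolute correlation $\alpha$. A randomized algorithm attains, in expectation, the approximation ratio $O(\min\{\sqrt D,\sqrt\Delta,1/\alpha\})$. Each of the three bounds, taken separately, is optimal: for large fixed $D$ or $\Delta$, or small fixed $\alpha$, improving it by more than a universal constant is NP-hard. In particular, over unrestricted finite alphabets, an average correlation of $\alpha$ can be efficiently recovered only to order $\alpha^2$. For each large fixed $D$, the same $\sqrt D$ threshold governs the inference of a global relevance graph that contains at most half of all pairs. For the classical SABSCOR and SSQCOR criteria with blocks of large dimension $d$, the thresholds are of order $\sqrt d$ and $d$. The main tool is a dimension-free norm inequality for matrix-valued Gaussian multilinear forms that are equivariant under the Clifford group.

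## 1 Introduction

Dependencies in large datasets are often nonlinear, and their form is rarely known in advance. Maximal correlation measures such a dependency between two variables by optimizing over all their transformations [2, 3]. Feizi, Makhdoumi, Duffy, Kellis and Médard [1] extended it to networks by requiring each variable to use the same transformation on all its edges.

They proposed three optimizations. Signed NMC maximizes the sum of correlations over a given graph. Absolute NMC maximizes the sum of their absolute values, so that negative associations count as much as positive ones. The global relevance graph problem chooses the edges together with the transformations. Only the last two apply when the signs or the locations of the associations are to be discovered. For these, reference [1] gives an optimality condition and a greedy heuristic, without approximation guarantees.

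Linear versions of these objectives are much older. Sums of correlations, of squared correlations and of absolute correlations are standard criteria in generalized canonical correlation analysis [4, 5]. They are usually optimized by alternating methods with local guarantees. NP-hardness and semidefinite relaxations are known for the signed sum [6]. We know of no earlier tight bounds for the other objectives.

In this paper, we show that unknown signs change the complexity of the problem. On bipartite graphs, signed NMC has a constant-factor approximation for all alphabets. On the same graphs, the best possible ratio for absolute NMC grows as the square root of the alphabet size. We also find the best ratio in terms of the degeneracy of the graph, and in terms of the strength of the optimal correlations. The only complexity assumption is that NP-hard problems have no efficient randomized algorithms.

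Our algorithms combine two known devices: the truncation argument for Grothendieck's inequality [7], and the random choice of one argument of a trilinear form [8]. The main contribution is the matching hardness. Its outline follows the long-code reduction of Khot, Kindler, Mossel and O'Donnell [9]. As in [12], we use the 2-to-2 Games Theorem [10, 11] in place of Unique Games with near-perfect completeness, which costs a constant factor. Matrix-valued dictatorship tests of a different kind appear in [14].

The usual encoding of labels by coordinate vectors does not give the gap we need (Note 1). We instead use the fact that absolute values ignore phases, so that the long code can be folded over a *projective* representation. For the Clifford group, the resulting matrix-valued polynomials satisfy an analogue of Haagerup's inequality [15, 16], with no logarithm of the dimension. The proof combines the eigenvalue multiplicity argument familiar from quasirandom groups [19], a matrix chaos bound of the type developed in [17, 18], and a decomposition that separates invariant factors.

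## 2 Network Maximal Correlation

### 2.1 Notation

The input is a table whose columns are nonconstant variables $X_1,\dots,X_n$, each taking at most $D$ values. Their joint law is the empirical distribution of the rows. A transformation $\phi_i(X_i)$ is *standardized* if it has mean zero and variance one. Choose an orthonormal basis of the centered functions of each $X_i$. Standardized transformations then correspond to unit vectors $b_i$ of dimension less than $D$, and

$$\mathbb E[\phi_i(X_i)\phi_j(X_j)]=b_i^TC_{ij}b_j$$

for matrices $C_{ij}$ computed from the table.

Graphs are simple and unweighted unless stated otherwise. A graph is $\Delta$-*degenerate* if every subgraph has a vertex of degree at most $\Delta$. We write $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. Numerical steps, including semidefinite programs, are carried out to polynomially many bits. The resulting errors are absorbed in the constants.

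### 2.2 Definitions and General Properties

**Definition 1 ([1])** The signed and absolute NMC over $G=(V,E)$ are

$$\rho_G=\max_{\|b_i\|=1}\sum_{(i,j)\in E}b_i^TC_{ij}b_j,\tag{2.1}$$

$$\rho_G^{abs}=\max_{\|b_i\|=1}\sum_{(i,j)\in E}|b_i^TC_{ij}b_j|.\tag{2.2}$$

Let $s_G$ be the maximum of $\sum_{(i,j)\in E}\mathbb E[y_i^TC_{ij}y_j]$ over random vectors with $\mathbb E\|y_i\|^2\le1$. This is a semidefinite program in their joint second-moment matrix. The following is a block form of Grothendieck's inequality.

**Lemma 1** *Let $G$ be bipartite and let the $C_{ij}$ be arbitrary real matrices. Then $\rho_G\le s_G\le98\rho_G$. Unit vectors with expected signed objective at least $s_G/98$ can be found in randomized polynomial time.*

**Proof** See Section 8.1. ■

## 3 Computation of Absolute NMC

**Theorem 1** *There are a universal constant $C$ and a randomized polynomial-time algorithm with the following property. If $G$ is $\Delta$-degenerate and $\rho_G^{abs}=\alpha|E|>0$, the algorithm returns standardized transformations whose objective (2.2) has expectation at least*

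$$\frac{\rho_G^{abs}}{C\min\{\sqrt D,\ \sqrt\Delta,\ 1/\alpha\}}.$$

**Proof** See Section 8.2. ■

Our main result is that none of the three terms can be improved.

**Theorem 2** *There are universal constants $c,C>0$ such that, for all sufficiently large fixed $D$ and $\Delta$ and all sufficiently small fixed $\alpha>0$, each of the following is NP-hard on bipartite graphs.*

*(a) Approximating $\rho_G^{abs}$ within a factor $c\sqrt D$, for alphabets of size at most $D$. This is also NP-hard on complete graphs.*

*(b) Approximating $\rho_G^{abs}$ within a factor $c\sqrt\Delta$, for $\Delta$-degenerate graphs and alphabets of size at most $2^\Delta$.*

*(c) Distinguishing $\rho_G^{abs}\ge\alpha|E|$ from $\rho_G^{abs}\le C\alpha^2|E|$, for alphabets of size at most $2^{1/\alpha^2}$.*

**Proof** See Section 8.3. ■

The reductions are deterministic and output an actual data table. In part (a), the correlations decrease with the size of the instance. In parts (b) and (c), they do not.

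## 4 Equivariant Matrix-Valued Functions

This section develops the tools behind Theorem 2.

### 4.1 The Clifford Group

Let $N=2^q$ with $q\ge4$. The Pauli group consists of the $q$-fold tensor products of Pauli matrices, multiplied by $\pm1$ or $\pm\mathrm i$. Let $\Gamma$ be its normalizer in $U(N)$, modulo scalars.

We use the following standard facts [20]. The group $\Gamma$ is finite. The Pauli classes form a normal subgroup isomorphic to $\mathbb F_2^{2q}$, and the quotient is $Sp_{2q}(\mathbb F_2)$, acting on that subgroup in the natural way. The Hadamard, phase and controlled-NOT gates generate $\Gamma$. Multiplying the Hadamard gate by $e^{\mathrm i\pi/4}$, we see that every $\gamma\in\Gamma$ has a unitary representative $U_\gamma$ with entries in $\mathbb Q(\mathrm i)$. We take $U_1=I$. Note that $U_\gamma U_{\gamma'}$ equals $U_{\gamma\gamma'}$ only up to a phase.

**Lemma 2** *(a) Let $\pi$ be a unitary representation of $\Gamma$. Every nonzero subspace invariant under all $U_\gamma\otimes\pi(\gamma)$ has dimension at least $N$.*

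*(b) Every nontrivial irreducible complex representation of $\Gamma$ has dimension at least $N^2/16$.*

**Proof** See Section 8.4. ■

### 4.2 A Dimension-Free Norm Inequality

**Theorem 3** *Let $\ell\ge1$, and let $\Gamma$ act orthogonally on finite-dimensional Euclidean spaces $H_1,\dots,H_\ell$. Let $P:H_1\times\dots\times H_\ell\to\mathbb C^{N\times N}$ be multilinear and equivariant:*

$$P(\gamma h_1,\dots,\gamma h_\ell)=U_\gamma P(h_1,\dots,h_\ell)U_\gamma^*.$$

*Then, for independent standard Gaussian vectors $g_j\in H_j$,*

$$\mathbb E\|P(g)\|_{op}\le5\cdot32^\ell\left(\frac{\mathbb E\|P(g)\|^2}{N}\right)^{1/2}.\tag{4.1}$$

**Proof** See Section 8.5. ■

Thus the largest singular value exceeds the root-mean-square singular value by a factor that depends only on the degree. Without equivariance, this factor can be of order $\sqrt N$.

We next transfer this to product spaces. A *state* is a positive semidefinite $N\times N$ matrix of trace one. A state-valued function $\Phi$ on $\Gamma^R$ is equivariant if $\Phi(\gamma x_1,\dots,\gamma x_R)=U_\gamma\Phi(x)U_\gamma^*$. Let $\Phi=\sum_{S\subseteq[R]}\Phi_S$ be its orthogonal Efron–Stein decomposition under the uniform measure. Define

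$$W_\ell(\Phi)=\sum_{|S|=\ell}\mathbb E\|\Phi_S\|^2,\qquad \mathrm{Inf}_i(\Phi)=\sum_{S\ni i,\ |S|\le q}\mathbb E\|\Phi_S\|^2 .$$

Since $\|\Phi(x)\|\le1$, we have $\sum_\ell W_\ell\le1$ and $\sum_i\mathrm{Inf}_i\le q$. From now on, $\theta=2^{-20}$.

**Proposition 1** *For each $q\ge4$ there is $\tau>0$ such that the following holds for all $R$. If $\Phi$ is state-valued and equivariant, and $\max_i\mathrm{Inf}_i(\Phi)\le\tau$, then $W_\ell(\Phi)\le2^{19\ell}/N$ for every $\ell\ge0$. Consequently,*

$$\sum_\ell\theta^\ell W_\ell(\Phi)\le2/N.\tag{4.2}$$

**Proof** See Section 8.6. ■

### 4.3 A Gap Problem for Unit Vectors

**Theorem 4** *Let $d\ge32$ be a power of two, and let $c_0=\theta/20$. There is a finite set $\mathcal O$ of rational orthogonal $d\times d$ matrices for which the following problem is NP-hard. The input is a simple bipartite graph whose edges $e=(u,v)$ carry matrices $O_e\in\mathcal O$ and weights $w_e$. The weights form a probability distribution and have a polynomially bounded common denominator. One must distinguish:*

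- *YES: some unit vectors satisfy $\sum_ew_e|b_u^TO_eb_v|\ge c_0$.*
- *NO: all unit vectors satisfy $\sum_ew_e(b_u^TO_eb_v)^2\le4/d$.*

**Proof** See Section 8.7. ■

In the NO case, the Cauchy–Schwarz inequality gives

$$\sum_ew_e|b_u^TO_eb_v|\le2/\sqrt d\qquad\text{whenever all }\|b_i\|\le1.\tag{4.3}$$

**Note 1** A two-variable constraint on $d$ labels can be encoded by a matrix with independent random signs at its satisfying pairs. The expected square of $b^TCb'$ is then the probability that labels drawn from $(b_a^2)_a$ and $(b_a'^2)_a$ satisfy the constraint. Such constraint problems have an $O(d/\log d)$ approximation [13]. Their gaps therefore fall short of the order-$d$ gap that Theorem 4 gives for the squared objective.

## 5 Application to Nonlinear Relevance Graphs

**Definition 2 ([1])** A global relevance graph with $k$ edges is a maximizer in $\rho^{(k)}=\max_{G:\,|E|=k}\rho_G$.

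**Theorem 5** *Restrict to inputs with $k\le n(n-1)/4$. There are universal constants $c,C>0$ such that:*

*(a) A randomized algorithm, with running time $2^{O(D)}$ times a polynomial, returns a graph with $k$ edges and transformations whose expected signed objective is at least $\rho^{(k)}/(C\sqrt D)$.*

*(b) For every sufficiently large fixed $D$, it is NP-hard to find a graph $G$ with $k$ edges and $\rho_G\ge\rho^{(k)}/(c\sqrt D)$, even if no transformations have to be returned.*

**Proof** See Section 8.8. ■

## 6 Application to Generalized Canonical Correlation Analysis

Here the input is a positive definite rational covariance matrix of $n$ random vectors, each of dimension at most $d$. One linear combination of each vector is chosen. SABSCOR maximizes the sum of the absolute correlations over all pairs, and SSQCOR maximizes the sum of their squares [4, 5].

**Corollary 1** *SABSCOR and SSQCOR have randomized polynomial-time algorithms that attain, in expectation, approximation ratios $O(\sqrt d)$ and $2d$, respectively. For a universal $c>0$ and every sufficiently large fixed $d$, the ratios $c\sqrt d$ and $cd$, respectively, are NP-hard to attain.*

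**Proof** See Section 8.9. ■

## 7 Conclusion

We determined the computational cost of unknown signs in NMC in terms of the alphabet size, the degeneracy and the correlation strength. The results concern worst-case data. The hardness constants are very small, so the bounds describe orders of growth and say nothing about small alphabets. We have not determined the optimal ratio when several of the parameters are constrained at once. We also do not know whether Theorem 5(a) holds with running time polynomial in $D$.

## 8 Proofs

### 8.1 Proof of Lemma 1

We follow the truncation argument of [7]. Deterministic vectors show that $\rho_G\le s_G$.

Take an optimal family $(y_i)$ to be centered and jointly Gaussian, so that $\mathbb E\|y_i\|^4\le3$. Put $\bar y_i=y_i\mathbf 1\{\|y_i\|\le7\}$. Then $\mathbb E\|y_i-\bar y_i\|^2\le3/49\le1/16$. For an edge with $u$ on the left and $v$ on the right,

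$$y_u^TC_{uv}y_v-\bar y_u^TC_{uv}\bar y_v=(y_u-\bar y_u)^TC_{uv}y_v+\bar y_u^TC_{uv}(y_v-\bar y_v).$$

The family equal to $4(y_u-\bar y_u)$ on the left and to $y_v$ on the right is feasible. Hence the first term, summed over the edges, has expectation at most $s_G/4$. The same holds for the second term.

The vectors $\bar y_i/7$ therefore lie in the unit balls and have expected objective at least $s_G/98$. The objective is affine in each vector, so we can move the vectors to the unit spheres one at a time without decreasing it.

### 8.2 Proof of Theorem 1

Let $b_i^*$ be optimal for (2.2), with transformations $\phi_i^*$, and put $r_{ij}=b_i^{*T}C_{ij}b_j^*$. Assign the vertices independently and uniformly to two sides $V_1,V_2$. Ignoring edges is harmless, since every term of (2.2) is nonnegative. We run three procedures and return the best result.

*Alphabet size.* For $j\in V_2$, draw $b_j$ uniformly from the unit sphere. Writing a standard Gaussian vector in polar coordinates shows that $\mathbb E|z^Tb_j|\ge\sqrt{2/(\pi D)}\,\|z\|$ for every $z$. Also, $\|C_{ij}^Tb_i^*\|\ge|r_{ij}|$. Thus

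$$\mathbb E\sum_{i\in V_1}\ \sum_{j\in V_2:\,(i,j)\in E}|b_i^{*T}C_{ij}b_j|\ \ge\ \frac1{\sqrt{2\pi D}}\sum_{(i,j)\in E}|r_{ij}|.\tag{8.1}$$

It remains to maximize $\sum_j|b^TC_{ij}b_j|$ over unit $b$, separately for each $i\in V_1$. This is a signed problem on a star whose leaves are one-dimensional and represent the signs. Lemma 1 solves it within a factor $98$.

*Degeneracy.* Repeatedly removing a vertex of minimum degree orients $G$ with in-degrees at most $\Delta$. Keep the edges directed from $V_1$ to $V_2$, so that each edge is kept with probability $1/4$. Multiply their matrices by independent uniform signs $\varepsilon_e$.

Use $b_u^*$ on $V_1$ and the better of $\pm b_v^*$ on $V_2$. This shows that the signed optimum of the new instance is at least $\sum_{v\in V_2}|\sum_{e\to v}\varepsilon_er_e|$, where only kept edges appear. By the Khintchine and Cauchy–Schwarz inequalities, this has expectation at least $\rho_G^{abs}/(4\sqrt{2\Delta})$. Apply Lemma 1.

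*Correlation strength.* The random vectors $y_i=\phi_i^*(X_i)\,b_i^*$ satisfy $\mathbb E\|y_i\|^2=1$ and $\mathbb E[y_i^TC_{ij}y_j]=r_{ij}^2$. If $G'$ consists of the edges between $V_1$ and $V_2$, then

$$\mathbb E\,s_{G'}\ge\tfrac12\sum_{(i,j)\in E}r_{ij}^2\ge\tfrac12\alpha^2|E|.$$

Lemma 1 applied to $G'$ gives expected objective at least $\alpha\rho_G^{abs}/196$.

### 8.3 Proof of Theorem 2

We reduce from Theorem 4. For fixed $t$, a $t$-wise independent family of $n$ uniform bit strings of fixed length can be generated from a uniform sample space of polynomial size. It suffices to evaluate a random polynomial of degree less than $t$ over a binary field of size $O(n)$.

**Part (a).** Let $d$ be the largest power of two with $2d\le D$. Take as alphabet the binary vector space with $2d$ elements. Let $\chi(a)\in\{\pm1\}^d$ list the values at $a$ of $d$ distinct nontrivial characters.

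There is one variable for each vertex. To generate a row, choose an edge $e=(u,v)$ with probability $w_e$, and draw $(X_u,X_v)$ from

$$p_e(a,a')=(2d)^{-2}\big(1+d^{-1}\chi(a)^TO_e\chi(a')\big).$$

This is nonnegative and has uniform marginals. Independently, draw the remaining variables from a pairwise independent uniform family. The resulting law has polynomial support and a polynomially bounded common denominator. It is therefore the empirical law of a table of polynomial size.

Nonadjacent variables are independent. For an edge $e=(u,v)$ and standardized transformations,

$$\mathbb E[\phi_u\phi_v]=\frac{w_e}d\,\beta_u^TO_e\beta_v,\qquad\beta_i=\mathbb E[\phi_i(X_i)\chi(X_i)].$$

Here $\|\beta_i\|\le1$, and every unit vector occurs. By (4.3),

$$\text{YES: }\ \rho_G^{abs}\ge c_0/d,\qquad\text{NO: }\ \rho_G^{abs}\le2/d^{3/2}.\tag{8.2}$$

The value is the same on the complete graph. Since $d>D/4$, part (a) follows.

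**Parts (b) and (c).** Put $r=d^{-1/2}$. For large $d$, we build an instance with alphabet size $2^d$ on a bipartite graph $G=(V,E)$ whose right vertices all have degree $d$, such that

$$\text{YES: }\ \rho_G^{abs}\ge\tfrac12c_0r|E|,\qquad\text{NO: }\ \rho_G^{abs}\le7r^2|E|.\tag{8.3}$$

This graph is $d$-degenerate. Part (b) follows by taking the largest power of two $d\le\Delta$. Part (c) follows by taking the largest power of two $d\le c_0^2/(4\alpha^2)$.

*The graph.* Draw a right vertex $v$ of the given instance from its $w$-marginal. Then draw $d$ edges $e_j=(u_j,v)$ independently from $w$ conditioned on $v$. There are polynomially many such tuples. Approximate their law, within total variation distance $r^2$, by the uniform law on a list of polynomial length.

The new left vertices are the pairs $(u,j)$ with $j\in[d]$. Each entry of the list is a new right vertex, adjacent to $(u_1,1),\dots,(u_d,d)$.

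*The variables.* Given a tuple, let $\xi_1,\dots,\xi_d$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $\zeta=r\sum_jO_{e_j}^T\xi_j$. Let $K$ be the conditional law of $\operatorname{sign}\zeta$ given $(\operatorname{sign}\xi_j)_j$, with signs taken coordinatewise. The left variables are $d$-wise independent and uniform on $\{\pm1\}^d$. Each right variable is obtained by applying its channel $K$ to its neighbors.

For a standardized $\phi$ on the uniform cube, let $\beta_\phi=\mathbb E[\phi(\operatorname{sign}\xi_1)\xi_1]$. Then $\|\beta_\phi\|\le1$. If $\phi(x)=b^Tx$, then $\beta_\phi=\sqrt{2/\pi}\,b$. The vectors $O_{e_j}^T\xi_j$ and $\zeta$ are $r$-correlated standard Gaussians, so the Hermite expansion gives

$$\Big|\mathbb E[\phi(\operatorname{sign}\xi_j)\psi(\operatorname{sign}\zeta)]-r\,\beta_\phi^TO_{e_j}\beta_\psi\Big|\le r^2.\tag{8.4}$$

To obtain a table, round the channel probabilities to multiples of $1/M$. Only finitely many channels occur, so the rounded channels can be built into the reduction. Near a law with uniform marginals, the correlation coefficient is continuous in the law, uniformly over the compact set of standardized functions. Hence a large constant $M$ changes each edge correlation by at most $r^2$.

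All channels can share one independent uniform seed in $[M]$, because only the joint laws along edges matter. The table then has polynomial size. The list approximation, the rounding and (8.4) together change the average absolute correlation by at most $3r^2$.

*YES case.* Use $x\mapsto b_u^Tx$ at every $(u,j)$, and $x\mapsto b_v^Tx$ at every right vertex arising from $v$. The average absolute correlation is at least $(2/\pi)c_0r-3r^2$. This exceeds $c_0r/2$ for large $d$.

*NO case.* Fix the left transformations, with vectors $\beta_{u,j}$. Given $v$, the vectors $z_j=O_{e_j}^T\beta_{u_j,j}$ are independent and have norm at most one. Symmetrization and the contraction principle for Rademacher sums [24, Chapter 4] give

$$\mathbb E\max_{\|b\|\le1}\frac1d\sum_j|b^Tz_j|\le\max_{\|b\|\le1}\frac1d\sum_j\mathbb E|b^Tz_j|+\frac2d\,\mathbb E\Big\|\sum_j\varepsilon_jz_j\Big\|.$$

The last term is at most $2r$. Let $b_v$ attain the maximum on the right. Averaged over $v$, that maximum equals

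$$\frac1d\sum_j\sum_{e=(u,v)}w_e|\beta_{u,j}^TO_eb_v|,$$

which is at most $2r$ by (4.3). The average absolute correlation is therefore at most $r\cdot4r+3r^2$. This proves (8.3).

### 8.4 Proof of Lemma 2

(a) Let a Pauli matrix $A$ act by $A\otimes\pi([A])$. On the given subspace, this is a representation of the Pauli group in which scalars act as themselves. The only irreducible representation with this property is the defining one, of dimension $N$.

(b) Suppose the representation is nontrivial on $\mathbb F_2^{2q}$. The symplectic group is transitive on the nontrivial characters of this subgroup, so all $N^2-1$ of them occur. Otherwise, we have a nontrivial representation of $Sp_{2q}(\mathbb F_2)$. For $q\ge4$, the Landazuri–Seitz bound [21] states that its dimension is at least $2^{q-2}(2^{q-1}-1)$, which is at least $N^2/16$.

### 8.5 Proof of Theorem 3

Write a matrix-valued multilinear form as

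$$P(g)_{s,t}=\sum_\mu A_{s,t,\mu}\,g_{1,\mu_1}\cdots g_{\ell,\mu_\ell},$$

so that $\mathbb E\|P(g)\|^2=\|A\|^2$. A *flattening* of $A$ is a matrix obtained by dividing its indices into row and column indices. We use two parameters:

- $\sigma(A)$ is the largest operator norm of a flattening with rows $(s,\mu_S)$ and columns $(t,\mu_{S^c})$, over $S\subseteq[\ell]$.
- $v(A)$ is the largest operator norm of a flattening with rows $\mu_J$ and columns $(s,t,\mu_{J^c})$, over nonempty $J\subseteq[\ell]$. It is zero if $\ell=0$.

The next lemma needs no symmetry. Bounds in these parameters are due to [17, 18]. We need explicit dependence on $\ell$ and none on $\dim H_j$, so we include a proof. It uses creation and annihilation operators, in the spirit of [16].

**Lemma 3** *For every integer $p\ge1$,*

$$\mathbb E\|P(g)\|_{op}\le N^{1/(2p)}\,2^\ell\big(\sigma(A)+\sqrt2\,(2p)^{\ell/2}v(A)\big).$$

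**Proof** Let $\mathcal F$ be the space of polynomials of degree at most $p$ in each $g_j$. Give it the Gaussian inner product, conjugate-linear in the first argument. Let $\tilde P$ be multiplication by $P$, compressed to $\mathcal F^N$.

Applying at most $p$ alternating factors $P,P^*$ to a constant vector never leaves $\mathcal F^N$. Hence

$$\mathbb E\operatorname{tr}(P^*P)^p\le N\|\tilde P\|_{op}^{2p},$$

and it suffices to bound $\|\tilde P\|_{op}$.

Put $a_{j,m}=\partial/\partial g_{j,m}$ and $a_{j,m}^*=g_{j,m}-a_{j,m}$. Gaussian integration by parts gives

$$\langle a_{j,m}^*f,a_{j,m'}^*f'\rangle=\delta_{mm'}\langle f,f'\rangle+\langle a_{j,m'}f,a_{j,m}f'\rangle.\tag{8.5}$$

Also, $\sum_m\|a_{j,m}f\|^2\le p\|f\|^2$ for $f\in\mathcal F$. Write $a_{\mu_S}=\prod_{j\in S}a_{j,\mu_j}$. Multiplication by $P$ is the sum of the $2^\ell$ operators

$$(T_Sf)_s=\sum_{t,\mu}A_{s,t,\mu}\,a_{\mu_S}^*a_{\mu_L}f_t,\qquad L=S^c,$$

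which we consider on $\mathcal F^N$.

Expand $\|T_Sf\|^2$, applying (8.5) for each $j\in S$. There is one term for each set $J\subseteq S$ of indices at which the second summand of (8.5) is chosen. Let $\lambda$ denote the indices in $S\setminus J$, and put $x_{t,\mu_J,\mu_L}=a_{\mu_J}a_{\mu_L}f_t$. The term for $J$ is

$$\sum_{s,t,t',\lambda,\mu_L,\nu_L}\Big\langle\sum_{\nu_J}\bar A_{s,t',\lambda,\nu_J,\nu_L}\,x_{t,\nu_J,\mu_L},\ \sum_{\mu_J}\bar A_{s,t,\lambda,\mu_J,\mu_L}\,x_{t',\mu_J,\nu_L}\Big\rangle.$$

Suppose $J\ne\emptyset$. Each of the two arrays in this inner product is obtained by applying the adjoint of the $J$-flattening of $A$ to the $J$-indices of $x$. The term is therefore at most $v(A)^2\|x\|^2\le p^\ell v(A)^2\|f\|^2$ in modulus.

The term for $J=\emptyset$ is $\|T'f\|^2$, where

$$(T'f)_{s,\mu_S}=\sum_{t,\mu_L}A_{s,t,\mu}\,a_{\mu_L}f_t.$$

Thus $\|T_S\|_{op}^2\le\|T'\|_{op}^2+(2p)^\ell v(A)^2$.

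The operator $T'$ takes values in arrays over $\mathcal F$. Its adjoint is the compression of

$$h\mapsto\Big(\sum_{s,\mu}\bar A_{s,t,\mu}\,a_{\mu_L}^*h_{s,\mu_S}\Big)_t.$$

Apply the same expansion to this map, now with $J\subseteq L$. The nonempty sets again contribute at most $(2p)^\ell v(A)^2\|h\|^2$. The empty set involves the flattening that separates $(s,\mu_S)$ from $(t,\mu_L)$, and contributes at most $\sigma(A)^2\|h\|^2$. Therefore

$$\|T_S\|_{op}^2\le\sigma(A)^2+2(2p)^\ell v(A)^2.$$

Summing the norms over $S$ proves the lemma. ■

Now suppose $P$ is equivariant. Equivalently, $A$ is invariant under the joint action of $\Gamma$ on all its indices. For $J\subseteq[\ell]$, let $H_J$ be the complexification of $\bigotimes_{j\in J}H_j$. Let $Q_J$ average the action of $\Gamma$ on $H_J$ alone. This is an orthogonal projection that commutes with the joint action, and $Q_\emptyset=I$.

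*Step 1: flattenings of an invariant tensor.* Each flattening $M$ intertwines the actions on its column and row indices, so the eigenspaces of $MM^*$ are invariant. Moreover, $\operatorname{tr}MM^*=\|A\|^2$.

For the flattenings in $\sigma(A)$, the top eigenvalue has multiplicity at least $N$ by Lemma 2(a). For the $J$-flattening of $(I-Q_J)A$, the range contains no nonzero invariant vector. Each nonzero eigenvalue then has multiplicity at least $N^2/16$ by Lemma 2(b). Hence

$$\sigma(A)\le\frac{\|A\|}{\sqrt N},\qquad v(A)\le\frac{4\|A\|}N+\sum_{J\ne\emptyset}\|Q_JA\|.\tag{8.6}$$

The last sum comes from invariant scalar factors in $P$ and need not be small. The next two steps separate these factors.

*Step 2: the projections almost commute.* We claim that

$$\|Q_JQ_{J'}-Q_{J'}Q_J\|_{op}\le32/N^2.\tag{8.7}$$

Let $K=J\cap J'$. The projection $Q_K$ commutes with both $Q_J$ and $Q_{J'}$. On its range, they equal $Q_{J\setminus K}$ and $Q_{J'\setminus K}$, which commute.

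On its kernel, decompose $H_{J\setminus K}$, $H_K$ and $H_{J'\setminus K}$ orthogonally into irreducibles. Both projections preserve each summand $\pi_1\otimes\pi\otimes\pi_2$, and here $\pi$ is nontrivial. Their product vanishes unless $\pi_1\cong\pi_2\cong\bar\pi$. In that case, with $m=\dim\pi$, their ranges are $\omega\otimes\mathbb C^m$ and $\mathbb C^m\otimes\omega$, where $\omega=m^{-1/2}\sum_ie_i\otimes e_i$. Since

$$\langle\omega\otimes x,\ y\otimes\omega\rangle=\langle x,y\rangle/m,$$

the product in either order has norm $1/m\le16/N^2$. This proves (8.7).

*Step 3: separating invariant factors.* List the subsets of $[\ell]$ as $J_1,\dots,J_{2^\ell}$ in order of nonincreasing size. Define

$$A_h=Q_{J_h}(I-Q_{J_{h-1}})\cdots(I-Q_{J_1})A.$$

The last set is empty, so the sum telescopes to $\sum_hA_h=A$. Each $A_h$ is invariant, and $\|A_h\|\le\|A\|$.

Let $J$ be nonempty and disjoint from $J_h$. Since $A_h$ lies in the range of $Q_{J_h}$, we have $Q_JA_h=Q_{J\cup J_h}A_h$. The set $J\cup J_h$ precedes $J_h$ in the list. Move its projection to the right until it meets the factor $I-Q_{J\cup J_h}$. This takes at most $2^\ell$ exchanges, so (8.7) gives

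$$\|Q_JA_h\|\le32\cdot2^\ell N^{-2}\|A\|.\tag{8.8}$$

*Step 4: conditioning.* Fix $h$, and contract $A_h$ with the vectors $g_j$ for $j\in J_h$. Call the resulting random tensor $B$. The tensor $A_h$ is fixed both by the joint action and by the action on $H_{J_h}$ alone. It is therefore fixed by the action on the remaining indices, so every realization of $B$ is invariant.

We have $\mathbb E\|B\|^2=\|A_h\|^2$, and $\mathbb E\|Q_JB\|^2=\|Q_JA_h\|^2$ for $J$ disjoint from $J_h$. By (8.6), (8.8) and $N\ge16$,

$$\mathbb E\,\sigma(B)\le\frac{\|A\|}{\sqrt N},\qquad\mathbb E\,v(B)\le\Big(\frac4N+\frac{32\cdot4^\ell}{N^2}\Big)\|A\|\le\frac{3\cdot4^\ell}N\|A\|.$$

Take $p=\lceil q/\ell\rceil$. Then $N^{1/(2p)}\le2^{\ell/2}$. Also $p\le2^{p-1}\le2^{q/\ell}$, so $(2p)^{\ell/2}\le2^{\ell/2}\sqrt N$. Apply Lemma 3 conditionally to $B$, take expectations, and sum over $h$:

$$\mathbb E\|P(g)\|_{op}\le2^{5\ell/2}\big(1+3\sqrt2\cdot2^{5\ell/2}\big)\frac{\|A\|}{\sqrt N}\le5\cdot32^\ell\frac{\|A\|}{\sqrt N}.$$

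### 8.6 Proof of Proposition 1

By equivariance and Schur's lemma, $\mathbb E\Phi=I/N$, so $W_0=1/N$. For $\ell>q$, we have $W_\ell\le1\le2^\ell/N$. Now fix $1\le\ell\le q$.

Let $\chi:\Gamma\to\mathbb R^{|\Gamma|-1}$ list a real orthonormal basis of the centered functions on $\Gamma$. Left translation induces an orthogonal action with $\chi(\gamma x)=\gamma\chi(x)$. Write $\Phi_S(x)=P_S((\chi(x_i))_{i\in S})$ with $P_S$ multilinear. The Efron–Stein projections commute with translations, and the vectors $\chi(x)$ span the space. Hence each $P_S$ is equivariant. Put $P=\sum_{|S|=\ell}P_S$, and let $g_1,\dots,g_R$ be independent standard Gaussian vectors in $\mathbb R^{|\Gamma|-1}$.

Color $[R]$ uniformly at random with $\ell$ colors. For a coloring $\kappa$, let $P^\kappa$ be the sum of those $P_S$, with $|S|=\ell$, for which $S$ receives all colors. Then $P=(\ell^\ell/\ell!)\,\mathbb E_\kappa P^\kappa$. Each $P^\kappa$ is equivariant and multilinear in the $\ell$ color classes, and $\mathbb E\|P^\kappa(g)\|^2\le W_\ell$. Theorem 3 gives

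$$\mathbb E\|P(g)\|_{op}\le5(32e)^\ell\sqrt{W_\ell/N}\le500^\ell\sqrt{W_\ell/N}.$$

We use the vector-valued invariance principle [22, 23] in the following form. Fix the finite probability space, a degree bound, the output dimension and $\epsilon>0$. Then there is $\tau>0$, independent of $R$, with this property. For every multilinear polynomial $P$ of that degree with total variance at most one and all influences at most $\tau$, and every $1$-Lipschitz function $\Psi$,

$$\big|\mathbb E\,\Psi(P(\chi(x_1),\dots,\chi(x_R)))-\mathbb E\,\Psi(P(g))\big|\le\epsilon.$$

Apply this with $\Psi=\|\cdot\|_{op}$ and $\epsilon=1/N$. Since $\Phi(x)$ is a state,

$$W_\ell=\mathbb E\operatorname{tr}\Big(\Phi\sum_{|S|=\ell}\Phi_S\Big)\le\mathbb E\Big\|\sum_{|S|=\ell}\Phi_S\Big\|_{op}\le500^\ell\sqrt{W_\ell/N}+1/N.$$

It follows that $W_\ell\le(500^{2\ell}+2)/N\le2^{19\ell}/N$. Summing a geometric series gives (4.2).

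### 8.7 Proof of Theorem 4

A unique game is a distribution on triples $(a,z,\pi)$, where $a$ and $z$ lie on opposite sides of a bipartite graph and $\pi$ permutes $[R]$. A labeling $\Lambda$ satisfies the triple if $\Lambda(a)=\pi(\Lambda(z))$. The value of the game is the largest probability of satisfaction.

The 2-to-2 Games Theorem [10, 11] implies that, for every small $\epsilon>0$, there is $R$ for which it is NP-hard to distinguish value at least $1/3$ from value at most $\epsilon$. Write $d=2N$ with $N=2^q$. Take $\tau$ from Proposition 1, and choose $\epsilon<\tau^2/(4qN)$.

*The test.* Create a left and a right vertex for each pair $(z,x)$ with $x\in\Gamma^R$ and $x_1=1$. Let them carry unit vectors $F(z,x)$ and $F'(z,x)$ in $\mathbb C^N$. Extend $F$ to all $x$ by

$$F(z,x)=U_{x_1}F(z,x_1^{-1}x),$$

and extend $F'$ likewise. Then $F(z,\gamma x)$ equals $U_\gamma F(z,x)$ up to a phase.

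Draw $a$ from its marginal, and draw two triples $(a,z,\pi)$ and $(a,z',\pi')$ independently given $a$. Draw $x\in\Gamma^R$ uniformly. Obtain $y$ by independently keeping each coordinate of $x$ with probability $\theta$ and resampling it otherwise. With $x^\pi=(x_{\pi(j)})_j$, put

$$Z=\langle F(z,x^\pi),F'(z',y^{\pi'})\rangle.$$

Each outcome determines a left vertex $u$, a right vertex $v$ and an element $\gamma$ with $|Z|=|\langle F(u),U_\gamma F'(v)\rangle|$. Since $\Gamma$ and $R$ are fixed, there are polynomially many outcomes.

*Completeness.* Given a labeling of value at least $1/3$, set $F(z,x)=F'(z,x)=U_{x_{\Lambda(z)}}e_1$ at the vertices. This formula then holds for all $x$ up to a phase. By Jensen's inequality, both triples are satisfied with probability at least $1/9$. If coordinate $\Lambda(a)$ is also kept, then $|Z|=1$. Thus $\mathbb E|Z|\ge\theta/9$.

*Soundness.* Suppose the value is at most $\epsilon$. Define

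$$\Phi^z(x)=F(z,x)F(z,x)^*,\qquad\Phi^a(x)=\mathbb E[\Phi^z(x^\pi)\mid a],$$

where the expectation is over the triple. Define $\Phi'^a$ from $F'$ in the same way. These functions are state-valued and equivariant. The noise multiplies the Efron–Stein component $S$ by $\theta^{|S|}$, so

$$\mathbb E|Z|^2=\mathbb E\operatorname{tr}\big(\Phi^a(x)\Phi'^a(y)\big)\le\tfrac12\,\mathbb E_a\sum_\ell\theta^\ell\big(W_\ell(\Phi^a)+W_\ell(\Phi'^a)\big).\tag{8.9}$$

Call $a$ exceptional if $\mathrm{Inf}_i(\Phi^a)>\tau$ for some $i$, and give it such a label $i$. By convexity, $\mathbb E[\mathrm{Inf}_{\pi^{-1}(i)}(\Phi^z)\mid a]>\tau$. Influences are at most one, so this influence is at least $\tau/2$ with conditional probability at least $\tau/2$.

Each $\Phi^z$ has at most $2q/\tau$ coordinates of influence at least $\tau/2$. Label $z$ by a uniformly chosen one, if any exists. The expected value of this labeling is at least $\Pr[a\text{ exceptional}]\cdot\tau^2/(4q)$. By the choice of $\epsilon$, exceptional vertices have probability at most $1/N$. The same holds for $F'$. Now (4.2) and (8.9) give $\mathbb E|Z|^2\le3/N$.

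*Real matrices.* Identify $\mathbb C^N$ with $\mathbb R^d$. Let $\mathcal O$ consist of the real forms of all $U_\gamma$ and $\mathrm iU_\gamma$. In each outcome, use one of these two matrices with equal probability. Up to sign, they give the real and imaginary parts of the inner product. We obtain a distribution on triples $(u,v,O)$ such that

- in the first case, some assignment has $\mathbb E|b_u^TOb_v|\ge\theta/18$;
- in the second case, every assignment has $\mathbb E(b_u^TOb_v)^2\le3/d$.

*Removing parallel edges.* Choose a prime $m\ge|\mathcal O|$. List the matrices as $O_t$ for $t\in\mathbb F_m$, padding the list with entries of weight zero. Let $w(u,v,t)$ be the weights. Replace each vertex by copies indexed by $\mathbb F_m^h$. Join $(u,s)$ to $(v,s')$ by a single edge, with matrix $O_{s\cdot s'}$ and weight $m^{1-2h}w(u,v,s\cdot s')$.

For functions $f,f'$ from $\mathbb F_m^h$ to the unit ball of a Euclidean space,

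$$\Big|m\,\mathbb E_{s,s'}\big[\mathbf 1\{s\cdot s'=t\}\langle f(s),f'(s')\rangle\big]-\langle\mathbb Ef,\mathbb Ef'\rangle\Big|\le m^{1-h/2}.\tag{8.10}$$

To see this, expand the indicator in additive characters. For each nontrivial character $\psi$, the matrix $(\psi(s\cdot s'))$ is $m^{h/2}$ times a unitary matrix, so it contributes at most $m^{-h/2}$.

With constant functions, (8.10) shows that the total weight, and the value of the copied YES assignment, change by at most $m^{1-h/2}$.

In the NO case, apply (8.10) to $f(s)=b_{u,s}b_{u,s}^T$ and $f'(s')=O_tb_{v,s'}b_{v,s'}^TO_t^T$. The weighted sum of the terms $\langle\mathbb Ef,\mathbb Ef'\rangle$ is the expected old squared objective when each vertex independently uses a random copy. The new squared objective is therefore at most $3/d+m^{1-h/2}$.

Take $h$ to be a large constant, normalize the weights, and round them to a sufficiently large polynomial common denominator. This gives the bounds $\theta/20$ and $4/d$.

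### 8.8 Proof of Theorem 5

We first convert absolute values to signed values. Suppose some unit vectors have absolute objective $T$ on a set of $k$ pairs. Since $2k\le\binom n2$, each such pair $e$ can be given its own spare pair $e'$ outside the set. Multiply the vectors by independent uniform signs. Keep $e$ if its term is positive, and use $e'$ otherwise.

Sign products on distinct pairs are pairwise independent, so the spare pairs contribute zero in expectation. We obtain exactly $k$ edges, with expected signed objective $T/2$.

**Part (a).** Choose $V_1$, $V_2$ and random vectors on $V_2$ as in Section 8.2. Inequality (8.1) applies to an optimal graph and its optimal vectors, and its right side is then at least $\rho^{(k)}/\sqrt{2\pi D}$.

For $i\in V_1$ and $J\subseteq V_2$, the map $b\mapsto\sum_{j\in J}|b^TC_{ij}b_j|$ is a seminorm. Its maximum on a $1/2$-net of the sphere is at least half its maximum on the sphere. Such a net can be listed in time $2^{O(D)}$.

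For each $i$ and each size $|J|$, find the best net point and the best $J$ by sorting. Allocate at most $k$ edges among the vertices $i$ by dynamic programming. Complete the chosen set to $k$ pairs and apply the conversion above. The expected signed objective is at least $\rho^{(k)}/(4\sqrt{2\pi D})$.

**Part (b).** Use the instance $G$ from Theorem 2(a), with $k=|E|$. As $G$ is bipartite, adding one isolated vertex ensures $k\le n(n-1)/4$. Nonadjacent variables are independent, so the conversion gives

$$\rho_G^{abs}/2\le\rho^{(k)}\le\rho_G^{abs}.$$

Suppose we can find $G'$ with $k$ edges and $\rho_{G'}\ge\rho^{(k)}/K$. Then $\rho_{G'}=\rho_{G'\cap G}$, and $G'\cap G$ is bipartite. By Lemma 1 and (8.2), $s_{G'\cap G}$ is at least $c_0/(2dK)$ in the YES case and at most $196\,d^{-3/2}$ in the NO case. Computing it distinguishes the two cases when $K\le c_0\sqrt d/800$.

### 8.9 Proof of Corollary 1

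After whitening the blocks, SABSCOR has the form (2.2), and the first procedure of Section 8.2 applies.

For SSQCOR, make the same random choices. Then $\mathbb E(z^Tb_j)^2\ge\|z\|^2/d$, and the best response of each $i\in V_1$ is a top eigenvector. This gives the ratio $2d$.

For hardness, round $d$ down to a power of two and use Theorem 4. Take identity diagonal blocks, cross-covariance $t_eO_e$ on each edge, and zero elsewhere. The matrix is positive definite when $t_e\ge0$ and $\sum_et_e<1$.

For SABSCOR, take $t_e=w_e/2$. By (4.3), the gap is at least $c_0\sqrt d/2$.

For SSQCOR, take rational $t_e$ with $\kappa w_e\le t_e^2\le2\kappa w_e$, for a small common $\kappa>0$. By Jensen's inequality, the YES value is at least $\kappa c_0^2$. The NO value is at most $8\kappa/d$.
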